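# A Short Proof, with Corrections, of the Singh–Ullah–Carter Limit Theorems for Kernel Estimators

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Singh, Ullah and Carter (1985) state rates, asymptotic variances and central limit theorems for kernel estimators of a density, a conditional mean and a conditional variance from i.i.d. data. We treat the three estimators by one scalar calculation, in which a single application of dominated convergence gives both the variance and the normal limit. The density theorem needs a tail condition. We show that this condition is necessary and sufficient, so the proof covers every case in which that theorem is true. For the conditional mean and variance we assume a positive marginal density, a tail condition and, for normality, local uniform integrability. For the conditional variance we also assume a continuous third conditional moment, and we correct the limiting variance. Statements about moments of the ratio estimators are proved after trimming the denominator, and without trimming for nonnegative kernels under a support or moment condition. Counterexamples show that the printed statements need repair.

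## 1. Introduction

An econometrician who does not wish to commit to a functional form can estimate a density, a regression function and a pattern of heteroskedasticity by local averaging. To draw inferences from such averages one needs their rates of convergence and their limiting distributions. Theorems 3.1–3.3 of Singh, Ullah and Carter (1985), hereafter SUC, address these questions in any dimension, for kernels of any order and with a separate bandwidth for each coordinate.

The estimators go back to Rosenblatt (1956), Parzen (1962), Cacoullos (1966), Nadaraya (1964) and Watson (1964). The usual proofs first compute a variance and then verify the conditions of a central limit theorem for triangular arrays. For a ratio, Schuster (1972) and SUC study the numerator and the denominator jointly. The shortest argument known to us is the textbook one (Bierens, 1987; Pagan and Ullah, 1999; Li and Racine, 2007). It centres the numerator, splits it into a smoothing term and a noise term, estimates each, and applies Lyapunov's theorem under a moment of order greater than two. Schafgans and Zinde-Walsh (2026) also use a centred numerator and such a moment, for dependent data and much more general regressors. Moments of the ratio require a further argument, given for nonnegative weights by Collomb (1977) and Doukhan and Lang (2009).

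Our proof rests on the observation that the variance and the normal limit come from the same integral, (4.4) below. The centred numerator is never split, no covariance or joint limit is computed, and no central limit theorem is quoted. The conditional variance then costs one more algebraic identity. The ingredients are classical: the centring is that of the works just cited, the bias bound is the usual Taylor argument, and the expansion of the characteristic function is Lévy's. What we contribute is the shorter arrangement and the corrections. For the density alone the saving over the textbook proof is the separate Lyapunov step. It is larger for the conditional moments.

The theorems of SUC cannot be proved exactly as printed, for four reasons.

1. Smoothness at a point does not control distant observations, so a tail condition is needed. For the density it holds automatically with every example kernel displayed by SUC.
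2. Continuity of conditional moments does not imply asymptotic normality. We add uniform integrability, but no moment of higher order.
3. With a kernel that changes sign, the regression estimator need not have an expectation. For such kernels we prove the moment statements after a trimming which, with probability tending to one, changes nothing.
4. The limiting variance of the conditional variance estimator must involve the square of the *centred* response. This form of the constant is familiar from later work on local polynomial estimators (Härdle and Tsybakov, 1997; Fan and Yao, 1998).

Section 2 defines the estimators and the conditions. Section 3 states the results, and Section 4 proves them. Section 5 gives an example for each of the four points above.

## 2. The estimators of the density, the conditional mean and the conditional variance

We observe $n$ independent copies of a vector $(x_1,\dots,x_p)$ with density $f$. In the density problem put $Z=(x_1,\dots,x_p)$ and $d=p$. In the other two problems put $Y=x_1$, $Z=(x_2,\dots,x_p)$, $d=p-1$ and
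$$\ell_k(z)=\int y^k f(y,z)\,dy .$$
Fix $w\in\mathbb R^d$. When $\ell_0(w)>0$, the conditional mean and variance at $w$ are
$$M=\ell_1(w)/\ell_0(w),\qquad V=\ell_2(w)/\ell_0(w)-M^2 .$$

Let $s\ge2$ be an integer, and let $K$ be a bounded Borel function on $\mathbb R^d$ such that
$$(2.1)\qquad \int|u|^s|K(u)|\,du<\infty,\qquad \int P(u)K(u)\,du=P(0)$$
for every polynomial $P$ of degree less than $s$. The product kernels of SUC satisfy (2.1).

For positive bandwidths $h_1,\dots,h_d$ depending on $n$, write $H=\prod h_i$, $b=\max h_i$ and $a=nH$. We assume throughout that
$$(2.2)\qquad a\to\infty,\qquad \sqrt a\,b^s=O(1).$$
In particular $b\to0$ and $H\to0$. The choice made by SUC is
$$(2.3)\qquad h_i\propto n^{-1/(2s+d)},$$
for which $a^{-1/2}$ and $b^s$ are both proportional to $n^{-s/(2s+d)}$.

Let $\kappa=K((Z-w)/h)$, where multiplication and division by $h$ are coordinatewise. For a polynomial $\xi$ in $Y$, define
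$$S(\xi)=\frac1a\sum_{t=1}^n\xi_t\kappa_t ,$$
where the subscript $t$ denotes evaluation at the $t$th observation. In the density problem only $\xi=1$ is used, and the estimator is $\hat f=S(1)$. In the other two problems put $D=S(1)$ and
$$\hat M=S(Y)/D,\qquad \hat V=S(Y^2)/D-\hat M^2 ,$$
with both set to zero if $D=0$.

Call a function *$s$-smooth* if its partial derivatives of order $s$ exist and are bounded near $w$. This holds if they are continuous at $w$, as SUC assume. We use two further conditions.

**(T$_j$)** For every sufficiently small ball $B$ centred at $w$, and for $k=0,\dots,j$,
$$E[Y^k\kappa;\,Z\notin B]=O(Hb^s),\qquad E[Y^{2k}\kappa^2;\,Z\notin B]=o(H).$$

**(U$_j$)** $\displaystyle\lim_{c\to\infty}\limsup_{z\to w}\int_{|y|>c}y^{2j}f(y,z)\,dy=0$.

Condition (T$_0$) does not involve $Y$, so it makes sense in the density problem. Below, $C$ denotes a constant independent of $n$.

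**Remark 2.1.** Each of the following implies (T$_j$). Let $\delta$ be the radius of $B$.

(i) *$K$ has compact support.* Then $\kappa=0$ off $B$ for large $n$.

(ii) *$\ell_0$ and $\ell_{2j}$ are bounded* (in the density problem, $f$ is bounded). Then both expectations are at most $CH\int_{|u|\ge\delta/b}|K|=O(Hb^s)$ in absolute value.

(iii) *$K(u)=O(|u|^{-d-s})$, the $h_i$ have the same order, and $EY^{2j}<\infty$.* Then $|\kappa|\le Cb^{d+s}=O(Hb^s)$ off $B$.

For $j=0$, conditions (i) and (iii) place no restriction on $f$.

**Remark 2.2.** Suppose that $\ell_0$ and $\ell_{2j}$ are continuous at $w$, and that $f(y,\cdot)$ is continuous at $w$ for almost every $y$. Scheffé's lemma says that nonnegative functions which converge almost everywhere, and whose integrals converge to the finite integral of the limit, converge in $L^1$. Applied to $(1+y^{2j})f(y,z)$ as $z\to w$, it gives (U$_j$) and the continuity at $w$ of every $\ell_k$ with $k\le2j$. Condition (U$_j$) also holds if $\int|y|^{2j+\epsilon}f(y,z)\,dy$ is bounded near $w$ for some $\epsilon>0$.

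## 3. Rates, variances and limiting distributions of $\hat f$, $\hat M$ and $\hat V$

The first three theorems are numbered as in SUC. Their assertions about the expectations and variances of the two ratios are collected in Theorem 3.4.

**Theorem 3.1.** *Let $f$ be $s$-smooth and put $\Lambda_0=f(w)\int K^2$. If (T$_0$) holds, then $E\hat f=f(w)+O(b^s)$,*
$$(3.1)\qquad \hat f=f(w)+O_p(a^{-1/2}),\qquad a\operatorname{var}\hat f\to\Lambda_0,$$
*and*
$$(3.2)\qquad \sqrt a\,(\hat f-E\hat f)\xrightarrow{d}N(0,\Lambda_0).$$
*Conversely, for the bandwidths (2.3), the assertions (3.1) imply (T$_0$).*

**Theorem 3.2.** *Let $\ell_0(w)>0$, let $\ell_0,\ell_1$ be $s$-smooth, let $\ell_2$ be continuous at $w$, and assume (T$_1$). Then $\hat M=M+O_p(a^{-1/2})$. If (U$_1$) also holds, then for a nonrandom sequence $\beta_1=O(b^s)$,*
$$(3.3)\qquad \sqrt a\,(\hat M-M-\beta_1)\xrightarrow{d}N(0,\Lambda_1),\qquad \Lambda_1=\frac{V}{\ell_0(w)}\int K^2 .$$

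**Theorem 3.3.** *Let $\ell_0(w)>0$, let $\ell_0,\ell_1,\ell_2$ be $s$-smooth, let $\ell_3,\ell_4$ be continuous at $w$, and assume (T$_2$). Then $\hat V=V+O_p(a^{-1/2})$, and this rate does not need the continuity of $\ell_3$. If (U$_2$) also holds, then for a nonrandom sequence $\beta_2=O(b^s)$,*
$$(3.4)\qquad \sqrt a\,(\hat V-V-\beta_2)\xrightarrow{d}N(0,\Lambda_2),\qquad \Lambda_2=\frac{\operatorname{var}\big((Y-M)^2\mid Z=w\big)}{\ell_0(w)}\int K^2 .$$

From now on $(\theta,\hat\theta)$ stands for $(M,\hat M)$ when $j=1$ and for $(V,\hat V)$ when $j=2$.

**Theorem 3.4.** *Assume the hypotheses in the first sentence of Theorem 3.2 (for $j=1$) or Theorem 3.3 (for $j=2$). Suppose that $a\ge n^\epsilon$ for some $\epsilon>0$ and all large $n$, as is the case under (2.3). Let $\tilde\theta$ be either*

*(a) the trimmed estimator $\hat\theta\,1\{|D|\ge1/n\}$; or*

*(b) $\hat\theta$ itself, provided that $K\ge0$ and that either $K$ has compact support or $EY^{2j}<\infty$.*

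*Then*
$$(3.5)\qquad E\tilde\theta=\theta+O(b^s)+o(a^{-1/2}),\qquad a\operatorname{var}\tilde\theta\to\Lambda_j .$$
*If (U$_j$) also holds, then $\sqrt a\,(\tilde\theta-E\tilde\theta)\xrightarrow{d}N(0,\Lambda_j)$.*

**Remark 3.1.** If $\sqrt a\,b^s\to0$, the limits (3.2)–(3.4) may be centred at $f(w)$, $M$ and $V$. This is the form used for confidence intervals. A limiting variance of zero is allowed throughout.

**Remark 3.2.** By its converse part, Theorem 3.1 contains every true instance of Theorem 3.1 of SUC. The added conditions in Theorems 3.2–3.4 are sufficient. We do not claim that they are necessary for each individual distribution.

## 4. Proofs of the theorems

For a function $\varphi$ of $Y$, write $\langle\varphi\rangle(z)=\int\varphi(y)f(y,z)\,dy$. In the density problem $\varphi$ is a constant, and $\langle\varphi\rangle$ means $\varphi f$.

**Lemma 4.1.** *Let $\xi$ be a polynomial in $Y$ of degree at most $j$. Suppose that $\langle\xi\rangle$ is $s$-smooth, $\langle\xi^2\rangle$ is continuous at $w$, and (T$_j$) holds. Then $S=S(\xi)$ satisfies*
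$$(4.1)\qquad ES=\langle\xi\rangle(w)+O(b^s),\qquad a\operatorname{var}S\to\sigma^2:=\langle\xi^2\rangle(w)\int K^2 .$$
*If $j=0$ or (U$_j$) holds, then also $\sqrt a\,(S-ES)\xrightarrow{d}N(0,\sigma^2)$.*

*Proof.* Put $W=\xi\kappa$, so that
$$(4.2)\qquad ES=H^{-1}EW,\qquad a\operatorname{var}S=H^{-1}EW^2-H(ES)^2 .$$
Take a small ball $B$ centred at $w$ on which $\langle\xi^2\rangle$ and the $s$th derivatives of $\langle\xi\rangle$ are bounded. By (T$_j$), the event $Z\notin B$ contributes $O(b^s)$ to $H^{-1}EW$ and $o(1)$ to $H^{-1}EW^2$.

*The mean.* Let $P$ be the Taylor polynomial of $\langle\xi\rangle$ at $w$ of degree $s-1$. Then $|1_B\langle\xi\rangle-P|(z)\le C|z-w|^s$ for all $z$. On $B$ this is Taylor's theorem, and off $B$ it holds because $\deg P<s$. Hence, by (2.1),
$$(4.3)\qquad H^{-1}E[W;\,Z\in B]=\int K(u)\,(1_B\langle\xi\rangle)(w+hu)\,du=\langle\xi\rangle(w)+O(b^s).$$

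*The variance and the normal limit.* Write
$$e^{\mathrm ix}=1+\mathrm ix-\tfrac12x^2\rho(x),\qquad \rho(x)=2\int_0^1(1-\alpha)e^{\mathrm i\alpha x}\,d\alpha ,$$
so that $|\rho|\le1$ and $|\rho(x)-1|\le|x|$. The function $Q(z,\lambda)=1_B(z)\langle\xi^2\rho(\lambda\xi)\rangle(z)$ is bounded. If $j=0$ or (U$_j$) holds, it tends to $\langle\xi^2\rangle(w)$ as $(z,\lambda)\to(w,0)$. This is immediate for $j=0$. Under (U$_j$) it follows, on letting $c\to\infty$ last, from the bound
$$|Q(z,\lambda)-\langle\xi^2\rangle(z)|\le C|\lambda|\max_{|y|\le c}|\xi(y)|+C\int_{|y|>c}y^{2j}f(y,z)\,dy\qquad(z\in B,\ c\ge1).$$
Fix $v\in\mathbb R$ and put $\tau=v/\sqrt a$. Dominated convergence gives
$$(4.4)\qquad H^{-1}E[W^2\rho(\tau W);\,Z\in B]=\int K^2(u)\,Q\big(w+hu,\tau K(u)\big)\,du\longrightarrow\sigma^2 .$$
For $v=0$ this uses only the continuity of $\langle\xi^2\rangle$, and with (4.2) and (4.3) it proves (4.1). For general $v$, since $\tau^2H=v^2/n$, it gives
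$$Ee^{\mathrm i\tau W}=1+\mathrm i\tau EW-\frac{v^2\sigma^2+o(1)}{2n}.$$
Here $n(\tau EW)^2=v^2H(ES)^2\to0$. From $\log(1+x)=x+O(|x|^2)$ we therefore get
$$Ee^{\mathrm iv\sqrt a(S-ES)}=e^{-\mathrm in\tau EW}\big(Ee^{\mathrm i\tau W}\big)^n\to e^{-v^2\sigma^2/2},$$
and Lévy's continuity theorem completes the proof. □

By (2.2) and Chebyshev's inequality, (4.1) implies
$$(4.5)\qquad S(\xi)=\langle\xi\rangle(w)+O_p(a^{-1/2}).$$

**Proof of Theorem 3.1.** The direct part is the lemma and (4.5) with $\xi=1$.

Conversely, assume (2.3) and (3.1). Both $\hat f-f(w)$ and $\hat f-E\hat f$ are $O_p(b^s)$, so their nonrandom difference is $O(b^s)$. By (4.2), $H^{-1}E\kappa=f(w)+O(b^s)$ and $H^{-1}E\kappa^2\to\Lambda_0$. Subtract (4.3) and the case $v=0$ of (4.4), neither of which used the tail condition. What remains is (T$_0$). □

**Proof of Theorems 3.2 and 3.3.** Put $\xi^{(1)}=Y-M$, $\xi^{(2)}=(Y-M)^2-V$ and $S_j=S(\xi^{(j)})$. A weighted variance is unchanged when a constant is subtracted from the data. Hence, whenever $D\ne0$,
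$$(4.6)\qquad \hat M-M=\frac{S_1}{D},\qquad \hat V-V=\frac{S_2}{D}-\Big(\frac{S_1}{D}\Big)^2 .$$
The function $\langle\xi^{(j)}\rangle$ is a linear combination of $\ell_0,\dots,\ell_j$ and vanishes at $w$. The function $\langle(\xi^{(j)})^2\rangle$ is a linear combination of $\ell_0,\dots,\ell_{2j}$. So the lemma applies to $S_j$, with $\sigma^2=\ell_0(w)^2\Lambda_j$. It also applies to $D$ and, when $j=2$, to $S_1$.

By (4.5), $D-\ell_0(w)$, $S_1$ and $S_j$ are all $O_p(a^{-1/2})$. Thus (4.6) gives
$$\hat\theta-\theta=S_j/\ell_0(w)+O_p(a^{-1}).$$
The rates and the normal limits follow, with $\beta_j=ES_j/\ell_0(w)=O(b^s)$.

The rate for $\hat V$ needs only $a\operatorname{var}S_2=O(1)$ in place of the variance limit. For this it is enough that $Q$ be bounded, which follows from the local boundedness of $\ell_0$ and $\ell_4$. □

**Proof of Theorem 3.4.** Let $R=\tilde\theta-\theta-S_j/\ell_0(w)$. Every assertion follows from the lemma once we show that $aER^2\to0$. Let $n$ be large and put $G=\{|D-\ell_0(w)|\le a^{-1/4}\}$.

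*On $G$* we have $\tilde\theta=\hat\theta$, and (4.6) gives
$$|R|\le Ca^{-1/4}|S_j|+C(j-1)S_1^2 .$$
By (4.1), $ES_j^2=O(a^{-1})$. When $j=2$, the variable $W=\xi^{(1)}\kappa$ satisfies $EW^2+EW^4\le CE[(1+Y^4)\kappa^2]=O(H)$. Therefore
$$E(S_1-ES_1)^4\le a^{-4}\big(16nEW^4+3n^2(EW^2)^2\big)=O(a^{-2}),$$
and $(ES_1)^4=O(a^{-2})$ as well. Hence $aE[R^2;G]\to0$.

*Off $G$* a crude bound suffices. We claim that $R^2\le Cn^8\sum_t r_t$, where
$$r=1+Y^{2j}\kappa^2\ \text{ in case (a)},\qquad r=1+Y^{2j}1\{\kappa\ne0\}\ \text{ in case (b)}.$$
The inequality $|S(\xi)|\le n\max_t|\xi_t\kappa_t|$ bounds $S_j$. It also bounds $\tilde\theta$ in case (a), where $|1/D|\le n$ unless $\tilde\theta=0$. In case (b) the weights are nonnegative, so $|\tilde\theta|$ is at most the largest $|Y_t|^j$ with $\kappa_t\neq0$; this is the convexity bound used by Doukhan and Lang (2009). In both cases $Er=O(1)$.

Write $\Delta=\sqrt a\,(D-ED)=\sum_t\eta_t$, where $\eta=(\kappa-E\kappa)/\sqrt a$. Then $|\eta|\le1$ and $nE\eta^2=O(1)$. Independence and the inequality $e^x\le1+x+x^2$ for $|x|\le1$ give
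$$E[r_te^{\pm\Delta}]\le e\,(Er)\,(1+E\eta^2)^{n-1}\le C .$$
Off $G$ we have $|\Delta|\ge a^{1/4}-C$, by (4.1) and (2.2). Consequently
$$aE[R^2;G^c]\le Can^9\exp(-a^{1/4}),$$
which tends to zero because $a\ge n^\epsilon$. □

## 5. Examples

Each example satisfies the hypotheses printed in SUC and uses the bandwidths (2.3), with constant one, at $w=0$.

### 5.1 Distant observations

Let $d=10$, $s=2$ and $K(u)=\prod_i\frac32(1+|u_i|)^{-4}$, so that every bandwidth is $h=n^{-1/14}$. With probability $1/2$ let $Z$ be uniform on $[-1,1]^{10}$. Otherwise let its first coordinate be uniform on $[1,2]$, and let the vector of the other nine have a uniform direction and a length uniform on $(0,1)$, these three being independent. The density of $Z$ is constant near $0$.

The number $N$ of observations of the second kind with that length at most $h$ is binomial with mean $nh/2\to\infty$. Each of them has $\kappa_t\ge ch^4$, for some $c>0$. Hence
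$$S(1)\ge\frac{cNh^4}{nh^{10}}=\frac c2\,h^{-5}\,(1+o_p(1)).$$
Without a tail condition, then, $\hat f$ need not even be consistent.

The same holds for $\hat M$. Let $Y$ be the indicator of the second kind plus independent standard normal noise, so that $M=0$. Observations of the first kind contribute $O_p(1)$ to $D$, so their share of the weight tends to zero. The weighted noise has conditional variance at most $C/(aD)$. Thus $\hat M\to1$ in probability.

### 5.2 Continuous moments without uniform integrability

Let $p=s=2$, let $K$ be the uniform density on $(-1,1)$, and let $Z$ be uniform on $(-\frac12,\frac12)$. Given $Z=z\ne0$, let $Y$ have the mixture law
$$(1-z^6)\,N(0,1)+z^6\,N(0,1+z^{-6}),$$
and use $N(0,2)$ at $z=0$. Near $0$ we have $\ell_0=1$, $\ell_1=0$ and $\ell_2=2$, so $\Lambda_1=1$. By symmetry $E\hat M=0$.

The probability that some observation in the window comes from the second component is $O(nh^7)=O(n^{-2/5})$. So $\sqrt a\,\hat M$ has the same limit as it has with standard normal responses. By Theorem 3.2 that limit is $N(0,\frac12)$, whereas (3.13) of SUC asserts $N(0,1)$.

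### 5.3 A regression estimator with no expectation

Let $p=2$ and $s=4$, and take SUC's kernel $K(u)=\frac12(3-u^2)\phi(u)$, where $\phi$ is the standard normal density. Let $Y$ and $Z$ be independent standard normal variables, and let $n\ge2$. Conditioning on the $Z_t$ gives
$$E|\hat M|=\sqrt{2/\pi}\;E\frac{(\sum\kappa_t^2)^{1/2}}{|\sum\kappa_t|}\ge\sqrt{2/\pi}\;E\frac{|\kappa_1|}{|\kappa_1-\gamma|},\qquad \gamma=-\sum_{t\ge2}\kappa_t .$$
The tails of $K$ are negative and tend to zero, so $0<\gamma<K(0)$ with positive probability. For each such $\gamma$ there is a point $u_*$ with $K(u_*)=\gamma$. Since $K$ is Lipschitz, $|K(u)|/|K(u)-\gamma|\ge c/|u-u_*|$ near $u_*$, for some $c>0$. This is not integrable against the positive continuous density of $Z_1/h$. Hence $E|\hat M|=\infty$, and the variance and the centring in (3.11) and (3.13) of SUC are undefined.

### 5.4 The limiting variance of $\hat V$

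Let $p=s=2$ and $K=\phi$. Let $Z$ be standard normal, and let $Y\sim N(\mu,1)$ be independent of $Z$. Theorems 3.3 and 3.4(b) apply, and the numerator of $\Lambda_2$ is $\operatorname{var}((Y-\mu)^2)=2$. Formula (3.17) of SUC has $\operatorname{var}(Y^2)=2+4\mu^2$ in its place, although the distribution of $\hat V$ does not depend on $\mu$. The discrepancy comes from omitting the term $2M(\hat M-M)$ in $\hat M^2-M^2$, which is of order $a^{-1/2}$. In this example, intervals based on the printed constant are too wide by the factor $(1+2\mu^2)^{1/2}$.
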